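\documentclass{amsart}
\usepackage{amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Rolling orbits and totally geodesic surfaces]{Rolling orbits and totally geodesic surfaces in closed analytic $3$-manifolds}
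\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N$ be a closed, connected, oriented, real-analytic Riemannian $3$-manifold of non-constant curvature. Assume that $N$ is not finitely covered by a circle bundle, by a torus bundle, or by a connected sum of copies of $S^2\times S^1$. We prove that $N$ contains only finitely many complete totally geodesic surfaces, all of them closed. We also prove that, when any complete, connected, oriented surface rolls against $N$, the states not tangent to these surfaces form a single orbit. The rolling is therefore controllable if and only if $N$ contains no closed totally geodesic surface. No sign condition is imposed on the curvature, and the list of excluded manifolds is sharp up to finite covers. Combined with known arithmeticity theorems, the proof shows that a closed analytic $3$-manifold with infinitely many closed totally geodesic surfaces is arithmetic hyperbolic, or is finitely covered by the product of a surface and a circle, by $S^3$, or by a connected sum of copies of $S^2\times S^1$.
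\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is concerned with a Riemannian surface $M$ that rolls, without slipping or spinning, against a Riemannian $3$-manifold $N$. A state consists of a point of $M$, a point of $N$, and an isometric embedding of the first tangent space into the second. The states form a manifold $Q$ of dimension $8$, and the admissible motions are the curves tangent to a distribution of rank $2$. The basic question is to find the orbits of this distribution, and in particular to decide when there is only one, that is, when the system is controllable.

For two surfaces the answer is classical (cf. \cite{AS}), and the case of two $3$-manifolds is treated in \cite{CK}. The model for unequal dimensions was developed in \cite{MKC}. For the dimensions $(2,3)$, Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW} found that non-open orbits have dimension $2$, $5$, $6$ or $7$. They related those of dimension $2$ and $5$ to totally geodesic surfaces and warped products, and left the higher-dimensional ones largely open. Their results are mostly local. To pass to a global statement one must also understand how the totally geodesic surfaces sit inside $N$, since each of them traps the motion. A priori there could be infinitely many, with complicated closures.

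This second problem has its own history. In a closed hyperbolic $3$-manifold, every complete totally geodesic surface is closed or dense, by Ratner \cite{Ratner} and Shah \cite{Shah}. If infinitely many are closed, the manifold is arithmetic \cite{MM,BFMS}. Filip, Fisher and Lowe \cite{FFL} proved that a closed analytic manifold of \emph{negative curvature} and dimension at least $3$ with infinitely many closed totally geodesic hypersurfaces is hyperbolic. Totally geodesic foliations of codimension one were classified by Carri\`ere and Ghys \cite{CG,Ghys}.

We show that, for closed analytic $3$-manifolds of non-constant curvature, one topological condition settles both problems. Call $N$ \emph{exceptional} if it is finitely covered by a circle bundle, a torus bundle, or a connected sum of copies of $S^2\times S^1$. Manifolds which admit a hyperbolic metric, for example, are not exceptional. If $N$ is not exceptional, then it has finitely many complete totally geodesic surfaces, all closed. Moreover, these surfaces are the only obstruction to controllability, whatever the complete rolling surface $M$. In dimension $3$, this replaces the curvature hypothesis of \cite{FFL} by a hypothesis on the underlying manifold.

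As in \cite{Zeghib,FFL}, we start from the fact that the tangent planes of totally geodesic surfaces form an analytic set. No hyperbolicity of the geodesic flow is available here. We show instead that, apart from one case treated separately, a one-parameter family of such surfaces cannot fold, so that it sweeps out a finite cover of $N$. For the rolling problem, we use the fact that the first Lie bracket of the system is the equation of the Euler top. We exclude the remaining non-open orbits by studying them along the equilibria and separatrices of the top.

Section \ref{s:not} fixes the notation and Section \ref{s:roll} presents the control system. The main result, Theorem \ref{main}, is stated in Section \ref{s:main} and proved in Sections \ref{s:umb}--\ref{s:open}. Section \ref{s:conv} shows that its hypotheses are needed.

\section{Notations}\label{s:not}

Analytic means real-analytic. Throughout, $N$ is a closed, connected, oriented, analytic Riemannian $3$-manifold, with unit tangent bundle $\pi:SN\to N$ and cross product $\times$. The surface $M$ is smooth, complete, connected and oriented, with Gaussian curvature $K$. We write $X\odot Y=X\otimes Y+Y\otimes X$ and identify symmetric $2$-tensors with endomorphisms. The symbol $\#_k(S^2\times S^1)$ stands for $S^3$ when $k=0$.

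The \emph{orbit} of a point under a distribution is the set of points reached from it by curves tangent to the distribution. We use three standard facts.
\begin{itemize}
\item[(O1)] Orbits are initial submanifolds. Their tangent spaces are spanned by the images of the distribution under compositions of flows of any spanning family of sections, and they contain all iterated Lie brackets \cite{Sussmann}.
\item[(O2)] For an analytic distribution, the iterated brackets span the tangent spaces of the orbits \cite{Nagano}. Hence an orbit which meets an integral manifold, of dimension equal to the rank, is itself an integral manifold.
\item[(O3)] Let $W$ be a submanifold transverse to all the orbits it meets. If a vector field on $W$ is tangent to all these orbits, then each of its integral curves stays in one orbit. Indeed, by uniqueness of integral curves, the orbit is locally constant along the curve.
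\end{itemize}

\section{Rolling Motion as a Control System}\label{s:roll}

\subsection{The State Space and the First Bracket}
Set $T=\frac12\mathrm{scal}\cdot\Id-\Ric$ on $N$. For a unit vector $Z$, the number $\ip{TZ}{Z}$ is the sectional curvature of $Z^\perp$, and
\[
R(X,Y)W=-T(X\times Y)\times W,\qquad \dv T=0 .
\]
The state space $Q$ consists of the triples $q=(x,y;A)$, where $A:T_xM\to T_yN$ is a linear isometric embedding. Its projections are $\pi_M$ and $\pi_N$, and functions on $M$ or $N$ are regarded as functions on $Q$. A curve in $Q$ is a \emph{rolling curve} if $\dot y=A\dot x$ and $A$ is parallel. These curves are the ones tangent to a distribution $\D_R$ of rank $2$, which $\pi_M$ maps isomorphically onto $TM$. In particular, $\pi_M$ is a submersion on every rolling orbit.

For an oriented orthonormal basis $X_1,X_2$ of $T_xM$, put $Z=AX_1\times AX_2$. This defines a bundle $p:Q\to SN$, $q\mapsto Z$, whose fibres are copies of the oriented orthonormal frame bundle of $M$. For $w\in T_yN$, let $V(w)$ be the tangent vector given by $\dot x=0$, $\dot y=0$, $\dot A=w\times A$. Define
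\begin{equation}\label{e:Xi}
\Theta=V(Z),\qquad \Xi=V(TZ-KZ).
\end{equation}
The field $\Theta$ spins $M$ about the contact point, and it commutes with $\Xi$. By the bracket formula of \cite[Section 3.4]{MCKW}, the bracket of the rolling lifts of $X_1$ and $X_2$ equals $\Xi$ modulo $\D_R$. Thus $\Xi$ is tangent to all the orbits. Its flow is complete and fixes $x$ and $y$.

\subsection{The Projected System}
Let $\D$ be the analytic distribution on $SN$ whose plane at $Z$ is the horizontal lift of $Z^\perp$. The map $p$ sends $\D_R$ isomorphically onto $\D$. It sends $\Xi$ to the vertical field
\[
\cE(Z)=TZ\times Z ,
\]
so that $[\D,\D]=\D+\R\cE$. On each sphere $S_yN$, the field $\cE$ is that of the Euler top, and it preserves $\ip{TZ}{Z}$.

As $M$ is complete, the sections of $\D$ lift to complete vector fields spanning $\D_R$. Together with (O1), this gives the following.

\begin{lemma}\label{l:proj}
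The map $p$ restricts to a surjective submersion from each rolling orbit onto an orbit of $\D$.
\end{lemma}

An integral surface of $\D$ is an immersed surface in $N$ with a parallel unit normal, that is, a totally geodesic surface. Let $\cZ\subset SN$ be the union of the $2$-dimensional orbits of $\D$. By (O2), it consists of the unit normals of all germs of totally geodesic surfaces. It is also the set where all iterated brackets lie in $\D$, so it is a compact analytic set. We have $\cE=0$ on $\cZ$.

A \emph{complete totally geodesic surface} is the projection of an orbit contained in $\cZ$, and it is \emph{closed} if that orbit is compact. Such surfaces are immersed and may have self-intersections.

\section{Rolling against Closed Analytic $3$-Manifolds}\label{s:main}

\subsection{Preliminaries}
Suppose that $N$ has non-constant curvature. Let $N_0$ be the open dense set on which $T$ has the largest number of distinct eigenvalues. By Schur's lemma, this number is $2$ or $3$. When it is $2$, we write locally on $N_0$
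\begin{equation}\label{e:double}
T=a\,\Id+\varphi\,\xi\otimes\xi,\qquad |\xi|=1,\quad\varphi\neq0,\qquad S=\nabla\xi|_{\xi^\perp}.
\end{equation}
The identity $\dv T=0$ becomes
\begin{equation}\label{e:bianchi}
\grad a+\dv(\varphi\xi)\,\xi+\varphi\nabla_\xi\xi=0 .
\end{equation}
Every plane containing $\xi$ has curvature $a$. Hence, if $\nabla_\xi\xi=0$, then
\begin{equation}\label{e:riccati}
\nabla_\xi S+S^2+a\,\Id=0 .
\end{equation}

\begin{definition}
An analytic unit vector field $n$ on a non-empty open subset of $N$ is \emph{umbilic} if there is a function $s$ such that
\begin{equation}\label{e:umb}
\nabla_Xn=s\,(X-\ip Xn n)\quad\text{for all }X.
\end{equation}
It is \emph{foliating} if $\nabla_Xn=0$ for all $X\perp n$, that is, if $n^\perp$ is tangent to a totally geodesic foliation.
\end{definition}

The values of a foliating field lie in $\cZ$, so they are eigenvectors of $T$.

\begin{definition}
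The manifold $N$ is \emph{exceptional} if one of its finite covers is homeomorphic to a circle bundle over a closed surface, to a torus bundle over the circle, or to $\#_k(S^2\times S^1)$ for some $k\geq0$.
\end{definition}

Closed Seifert manifolds, which include the spherical and the flat ones, are finitely covered by circle bundles \cite{Scott}. They are therefore exceptional.

\subsection{Main Results}

\begin{theorem}\label{main}
Let $N$ be a closed, connected, oriented, analytic Riemannian $3$-manifold of non-constant curvature.
\begin{itemize}
\item[(i)] If $N$ contains infinitely many closed totally geodesic surfaces, then a finite cover of $N$ is homeomorphic to $\Sigma\times S^1$, with $\Sigma$ a closed surface, or to $\#_k(S^2\times S^1)$.
\item[(ii)] If $N$ is not exceptional, then it contains only finitely many complete totally geodesic surfaces, and all of them are closed.
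\item[(iii)] Suppose that $N$ is not exceptional, and let $M$ be any smooth, complete, connected, oriented Riemannian surface. Then the states $(x,y;A)$ for which $A(T_xM)$ is not tangent to one of the surfaces in (ii) form a single rolling orbit. Its complement in $Q$ is empty or a closed submanifold of codimension $3$. In particular, the rolling of $M$ against $N$ is controllable if and only if $N$ contains no closed totally geodesic surface.
\end{itemize}
\end{theorem}

Umbilic fields occur at each stage of the proof, and we dispose of them first, in Proposition \ref{p:umb}. Items (i) and (ii) follow from Proposition \ref{p:tg}. Item (iii) is obtained by finding the orbits of $\D$ in Proposition \ref{p:D}, and then lifting them to $Q$ in Proposition \ref{p:lift}.

Closed spherical and flat manifolds are finitely covered by $S^3$ and $T^2\times S^1$. For constant negative curvature we have the theorems of \cite{Ratner,Shah,MM,BFMS} recalled in the introduction. This gives the following consequence.

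\begin{corollary}
Let $N$ be a closed, connected, analytic Riemannian $3$-manifold.
\begin{itemize}
\item[(a)] If $N$ is not exceptional, then every complete totally geodesic surface is closed or dense, and all are closed unless the curvature is constant and negative.
\item[(b)] If $N$ contains infinitely many closed totally geodesic surfaces, then either $N$ is, up to scale, isometric to an arithmetic hyperbolic manifold, or a finite cover of $N$ is homeomorphic to $\Sigma\times S^1$ or to $\#_k(S^2\times S^1)$.
\end{itemize}
\end{corollary}

Orientability is not needed here, since one may pass to the orientation cover. In Sections \ref{s:umb}--\ref{s:open}, the manifold $N$ is oriented and has non-constant curvature.

\section{Case of an Umbilic Field}\label{s:umb}

\begin{proposition}\label{p:umb}
If some open subset of $N$ carries an umbilic field, then $N$ is finitely covered by $S^3$ or by a product $\Sigma\times S^1$.
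\end{proposition}

\begin{proof}
Write $X^\perp=X-\ip Xn n$ and $\beta=ds+s^2\ip n\cdot$. Differentiating \eqref{e:umb} gives $R(X,Y)n=\beta(X)Y^\perp-\beta(Y)X^\perp$. Taking the trace, we obtain
\begin{equation}\label{e:ds}
ds(X)=-\Ric(n,X^\perp)-\big(s^2+\tfrac12\Ric(n,n)\big)\ip Xn .
\end{equation}
We also see that all planes containing $n$ have the same curvature. So the quadratic form $T$ is a multiple of the metric on $n^\perp$. The unit vectors with this property form a covering of $N_0$ with two or four sheets. Consequently,
\begin{equation}\label{e:four}
\text{at a point of $N_0$ there are at most four germs of umbilic fields.}
\end{equation}

Equations \eqref{e:umb} and \eqref{e:ds} define an analytic horizontal distribution on the bundle $SN\times\R\to N$. The graph of the given pair $(n,s)$ is an integral manifold. By (O2), the orbit $\Lambda$ containing it is locally the graph of an umbilic field.

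\emph{Suppose that $s$ is bounded on $\Lambda$.} Then all paths lift to $\Lambda$, so $\Lambda\to N$ is a covering. It is finite by \eqref{e:four}. On $\Lambda$ the form $\ip n\cdot$ is closed and has no zeros. Approximating it by a closed form with rational periods, as in \cite{Tischler}, we fibre $\Lambda$ over the circle with fibres transverse to $n$. The flow of $n$ acts conformally on $T\Lambda/\R n$, so its return map is a conformal automorphism of a closed Riemann surface $\Sigma$. Some power of this map is isotopic to the identity. Hence $\Sigma\times S^1$ covers $N$.

\emph{Suppose that $s$ is unbounded on $\Lambda$.} We first make an observation. Let $\gamma(t,\sigma)$, $t\in\R$, be an analytic family of unit speed geodesics indexed by a connected surface $\Sigma$, with $T_\sigma\Sigma$ identified with $\dot\gamma(0,\sigma)^\perp$. Assume that
\begin{equation}\label{e:conf}
\gamma_*U=f(t,\sigma)P_tU\qquad(U\in T_\sigma\Sigma),
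\end{equation}
where $P_t$ is parallel transport and each $f(\cdot,\sigma)$ is a non-zero solution of $\ddot f+\frac12\Ric(\dot\gamma,\dot\gamma)f=0$. Where $f\ne0$, the velocity $\dot\gamma$ defines umbilic fields with $s=\dot f/f$. Hence \eqref{e:ds} gives
\[
f\,U\dot f-\dot f\,Uf=-f^3\,\Ric(\dot\gamma,P_tU).
\]
By continuity this holds everywhere. At a zero of $f$ we have $\dot f\neq0$, and so $Uf=0$. By analyticity, the zero set of $f$ is a union of slices $\{t\}\times\Sigma$. By \eqref{e:conf}, each of these slices is mapped to a point.

Now take a point of $\Lambda$ at which $s^2>\max|\Ric|$, and a small integral surface $\Sigma$ of $n^\perp$ through it. The geodesics normal to $\Sigma$ satisfy \eqref{e:conf} for small $t$, hence for all $t$. The solution of $\dot s=-s^2-\frac12\Ric(\dot\gamma,\dot\gamma)$ starting at our point blows up in finite positive or negative time, so $f$ has a zero. The normal geodesics therefore meet at a point $y_0$. Since $\dot f\neq 0$ there, their directions fill an open subset of $S_{y_0}N$.

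Along these geodesics the Jacobi operator is scalar on $\dot\gamma^\perp$. By analyticity, the same holds along all geodesics from $y_0$. Thus the observation applies to $\gamma(t,\sigma)=\exp_{y_0}(t\sigma)$, $\sigma\in S_{y_0}N$.

If the corresponding $f$ had no positive zero, then $\exp_{y_0}$ would be a covering with infinitely many sheets. Each sheet over a point of $N_0\setminus\{y_0\}$ would give a germ of an umbilic field. These germs are distinct, because a germ determines its geodesic and the first backward time at which $s$ blows up. This contradicts \eqref{e:four}. So all geodesics from $y_0$ have a conjugate point at a common time. The universal cover of $N$ is then compact, and it is $S^3$ by Perelman's theorem \cite{MT}.
\end{proof}

\section{Case of Projected Orbits of Dimension $2$}\label{s:tg}

Compose the flows of a local analytic frame of $\D$, starting from a $3$-dimensional transversal. This gives a chart of $SN$ in which $\cZ$ is the product of a square and an analytic subset $\Gamma$ of the transversal. The squares are open pieces of orbits, and we call them \emph{plaques}. If all the sets $\Gamma$ are discrete, then $\cZ$ is a compact surface, possibly empty. In that case there are finitely many complete totally geodesic surfaces, all closed.

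\subsection{Families of Totally Geodesic Surfaces}

\begin{lemma}\label{l:u}
Let $Z(\sigma,t)$ be the family of plaques given by an analytic arc $c(t)$ in $\Gamma$, and let $u=\ip{\partial_t(\pi\circ Z)}{Z}$. On each plaque,
\begin{equation}\label{e:hess}
\Hess u(X,X)=-\ip{R(Z,X)X}{Z}\,u .
\end{equation}
If $\dot c(t)\neq0$, then $u$ does not vanish identically on the plaque with parameter $t$.
\end{lemma}

\begin{proof}
Deform a geodesic of a plaque through geodesics of the neighbouring plaques. The normal component of the resulting Jacobi field is $uZ$. As the plaque is totally geodesic, this component is itself a Jacobi field, which gives \eqref{e:hess}. For $X$ tangent to the plaque we have $Xu=-\ip{X}{\nabla_tZ}$. So if $u$ vanishes on the plaque, then $\nabla_tZ=0$ and $\partial_tZ\in\D$. This means that $\dot c(t)=0$.
\end{proof}

Restricting \eqref{e:hess} to geodesics, we see that a non-zero solution has non-zero differential at each of its zeros.

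The next lemma will prevent folds. Its last part uses a Riccati argument familiar from the theory of constant vector curvature (cf. \cite{SW}).

\begin{lemma}\label{l:sep}
Assume that there is no umbilic field. Then there is $\delta>0$ such that the values of two foliating fields at a point of $N_0$ are either equal or at an angle at least $\delta$. Moreover, every set $\Gamma$ has dimension at most $1$.
\end{lemma}

\begin{proof}
If two such values are always parallel or orthogonal, take $\delta=\pi/2$. Otherwise $T$ has the form \eqref{e:double}, and on some connected open set $U\subset N_0$ there are two foliating fields orthogonal to $\xi$ which are neither parallel nor orthogonal to each other.

If $E\perp\xi$ is foliating, then $\ip{\nabla_X\xi}{E}=0$ for $X\perp E$. This says that $\nabla_\xi\xi\perp E$ and that $\xi\times E$ is an eigenvector of $S$. So on $U$ we have $\nabla_\xi\xi=0$, and $S$ has two distinct non-orthogonal eigenlines. Since $\xi$ is not umbilic, we may shrink $U$ so that the two eigenvalues differ. Then $S$ is not symmetric, and $\xi^\perp$ is a contact distribution. By \eqref{e:bianchi}, $da$ vanishes on $\xi^\perp$, so $a$ is constant on $U$. With this constant, $T-a\,\Id$ has rank at most $1$ on all of $N$, by analyticity. Thus $\varphi=\tr T-3a$ is analytic on $N$, and on $N_0=\{\varphi\ne0\}$ we have
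\[
\nabla_\xi\xi=0,\qquad \dv(\varphi\xi)=0 .
\]

We work on the double cover of $N_0$ on which $\xi$ is defined. Along a trajectory of $\xi$, the product of $\varphi$ and the Jacobian of the flow is constant. The Jacobian is a determinant of Jacobi fields, so it is bounded on bounded time intervals. Hence $\varphi$ cannot tend to $0$ in finite time. The flow is therefore complete, and it preserves the finite measure $|\varphi|\,\mathrm{vol}$.

By \eqref{e:riccati}, along a trajectory starting in $U$ the two real eigenvalues of $S$ solve $\dot s=-s^2-a$. By Poincar\'e recurrence they are equilibria of this equation. So they are $\pm\kappa$, with $\kappa^2=-a>0$. On the union of these trajectories we get $\dv\xi=0$, and so $\varphi$ is invariant. The flow contracts the two eigenlines exponentially, one in each direction of time. As $d\varphi$ is invariant and bounded, it vanishes on $U$.

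Hence $\varphi$ is constant, $N_0=N$, and by analyticity $S$ has the eigenvalues $\pm\kappa$ everywhere. By compactness, the angle between its eigenlines is bounded below. A foliating field is either $\pm\xi$, or orthogonal to $\xi$ and to one of these lines. This proves the existence of $\delta$.

Finally, suppose that some $\Gamma$ contains an analytic surface, and let $W$ be the $4$-manifold formed by the corresponding plaques. By Lemma \ref{l:u}, $\pi|_W$ is a submersion on a non-empty open set, which we may take to lie over $N_0$. Each point of this set belongs to a one-parameter family of plaques with $u\neq0$ at that point, so it is the value of a foliating field. The fibres of $\pi$ in this set contain arcs, which contradicts the first assertion.
\end{proof}

\subsection{Construction of a Finite Cover}
We shall use the following theorem of Carri\`ere and Ghys \cite{CG,Ghys}. A smooth, transversely oriented, totally geodesic foliation of codimension one of a closed oriented $3$-manifold is either transverse to a locally free circle action, or conjugate to the suspension of an eigenfoliation of a hyperbolic automorphism of $T^2$. In the second case the manifold is a torus bundle and no leaf is compact.

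\begin{proposition}\label{p:tg}
If some $\Gamma$ is not discrete, then $N$ is exceptional. If $\cZ$ contains infinitely many compact orbits, then $N$ is finitely covered by $\Sigma\times S^1$ or by $\#_k(S^2\times S^1)$.
\end{proposition}

\begin{proof}
The second hypothesis implies the first. By Proposition \ref{p:umb}, we may assume that there is no umbilic field, so that $\dim\Gamma\le1$.

\emph{Step 1: normalization.} By Puiseux's theorem, the germ of $\Gamma$ at a non-isolated point is a finite union of branches. Each branch has a primitive parametrization by an injective analytic arc, which is unique up to analytic reparametrization and is an immersion away from the origin. Changes of transversal are restrictions of analytic diffeomorphisms, so they respect branches.

The pairs formed by a point of $\cZ$ and a branch at that point therefore make up a closed analytic $3$-manifold, foliated by the plaques. Its natural map $Z$ to $\cZ$ is finite-to-one and locally injective. The image misses only the finitely many orbits which come from isolated points of the sets $\Gamma$. Let $\cY$ be a connected component of this manifold. If $\cZ$ contains infinitely many compact orbits, choose $\cY$ so that it has a compact leaf. Put $\psi=\pi\circ Z:\cY\to N$.

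The vectors which $\psi_*$ sends into $\R Z$ form an analytic line field $\ell$ on $\cY$, transverse to the leaves. A normal variation of a totally geodesic surface does not change its metric to first order. Hence sliding along $\ell$ maps plaques to plaques isometrically. In other words, $\ell$ is a Riemannian foliation. The $2$-dimensional leaves are totally geodesic for any metric on $\cY$ which extends their own and makes them orthogonal to $\ell$.

\emph{Step 2: the local form of $\psi$.} Fix a point of $\cY$, and use Fermi coordinates around the image of its plaque. In suitable coordinates centred at this point,
\[
\psi(\sigma,t)=(\sigma,h(\sigma,t)),\qquad h(\sigma,0)=0 .
\]
The function $\partial_th$ equals $u$ up to a non-vanishing factor. By Lemma \ref{l:u}, we can write $\partial_th=t^mv$ with $v(\cdot,0)\not\equiv0$. The function $u/t^m$ also satisfies \eqref{e:hess}, so $v(\cdot,0)$ has non-zero differential at its zeros. If the chart is small enough, then
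\begin{equation}\label{e:inj}
\psi\text{ is injective on }\{\partial_th\neq0\}.
\end{equation}
Indeed, $\psi$ is a local diffeomorphism on this set, and its local inverses define foliating fields. If two points had the same image, we could move them slightly so that the image lay in $N_0$. Their normals make an angle less than $\delta$, so they are equal by Lemma \ref{l:sep}. This contradicts the local injectivity of $Z$.

If $v(0,0)\neq0$, then \eqref{e:inj} forces $m$ to be even, and $\psi$ is a local homeomorphism.

If $v(0,0)=0$, we may write the zero set of $v$ as $\sigma_2=g(\sigma_1,t)$, with $v$ changing sign across it. Suppose that $g(\sigma_1,\cdot)$ is not constant for some $\sigma_1$. It is then strictly monotone on an interval $[t_1,t_2]$ with $t_1>0$. The difference
\[
h(\sigma,t_2)-h(\sigma,t_1)=\int_{t_1}^{t_2}t^mv(\sigma,t)\,dt
\]
has opposite signs at $\sigma_2=g(\sigma_1,t_1)$ and at $\sigma_2=g(\sigma_1,t_2)$. So it vanishes strictly between these values, contrary to \eqref{e:inj}. Hence $g$ does not depend on $t$, and the images of all the plaques contain one curve $\gamma$. It is a geodesic, being a transverse intersection of totally geodesic surfaces.

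At a point of $\gamma$, the normals of these plaques fill an arc of the unit circle of $\dot\gamma^\perp$. As $\cZ$ is analytic, it contains the whole circle. This circle defines a smooth branch at each of its points, and it is the branch under consideration at the given point. So it lifts to an embedded circle in $\cY$. Near this circle, $\cY$ has coordinates $(l,r,\vartheta)\in(-\epsilon,\epsilon)^2\times S^1$ in which
\begin{equation}\label{e:cyl}
\psi(l,r,\vartheta)=\exp_{\gamma(l)}\big(r\cos\vartheta\,e_1+r\sin\vartheta\,e_2\big),
\end{equation}
where $e_1,e_2$ is a parallel orthonormal normal frame along $\gamma$. The plaques are the sets $\vartheta=\mathrm{const}$. The Jacobi field $\partial_\vartheta\psi$ is normal to them, so the leaves of $\ell$ are the $\vartheta$-circles.

\emph{Step 3: the cover.} Let $B\subset\cY$ be the compact surface given locally by $v=0$, or by $r=0$ in \eqref{e:cyl}.

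If $B$ is empty, then $\psi$ is a finite covering. Apply the theorem of Carri\`ere and Ghys to $\cY$, or to a double cover on which $\ell$ is oriented. That manifold is a Seifert manifold or a torus bundle, so $N$ is exceptional. If there is a compact leaf $\Sigma$, then we are in the first case of the theorem, and the circle action defines a finite covering by $\Sigma\times S^1$.

If $B$ is not empty, then $\ell$ has a compact leaf with trivial holonomy. A Riemannian foliation of a closed connected manifold with such a leaf has only compact leaves \cite{Molino}. So $\ell$ is a Seifert fibration. Cut $\cY$ along $B$, take a component $\cY'$, and collapse each fibre in $\partial\cY'$ to a point. By \eqref{e:cyl}, the result is a closed manifold $N'$, and $\psi$ induces a local homeomorphism $N'\to N$, hence a finite covering.

The group $\pi_1(N')$ is the quotient of $\pi_1(\cY')$ by the regular fibre. It is thus the fundamental group of a compact $2$-orbifold with non-empty boundary, and so it is virtually free. A closed oriented $3$-manifold with free fundamental group is homeomorphic to $\#_k(S^2\times S^1)$ \cite{Hempel,MT}. This completes the proof.
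\end{proof}

Items (i) and (ii) of Theorem \ref{main} are now proved.

\section{Case of Projected Orbits of Dimension $3$ or $4$}\label{s:mid}

In this section and the next, $N$ is not exceptional. So $\cZ$ is a compact surface, and there are no umbilic fields and no foliating fields. The open set $\Omega=SN\setminus\cZ$ is connected, since $\cZ$ has codimension $3$.

We shall meet Sinjukov's equation for a symmetric tensor $L$,
\begin{equation}\label{e:sin}
\nabla_XL=X\odot\lambda\quad\text{for all }X,
\end{equation}
where $\lambda$ is some vector field. We need two known facts. First, its solutions correspond to the parallel sections of a linear connection built from the metric and its curvature \cite{EM}. By (O2), local solutions therefore extend to the universal cover $\tilde N$. Second, a positive definite solution defines a metric $(\det L)^{-1}\ip{L^{-1}\cdot}{\cdot}$ with the same unparametrized geodesics. By Matveev's theorem \cite{Matveev}, a closed connected $3$-manifold carrying two non-proportional metrics with the same geodesics is homeomorphic to a lens space or to a Seifert manifold with zero Euler number.

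\begin{proposition}\label{p:D}
The set $\Omega$ is a single orbit of $\D$.
\end{proposition}

\begin{proof}
It suffices to exclude an orbit $O$ of dimension $3$ or $4$. On such an orbit $\D$ is not involutive, so $\cE\neq0$ somewhere, and we work near such a point. If $X$ is a section of $\D$, the component of $\pi_*[\cE,X]$ along $Z$ is $-\ip{\pi_*X}{TZ\times Z}$. Hence $\pi|_O$ is a submersion. So $\dim O=4$, and the fibres of $\pi|_O$ are locally trajectories of $\cE$.

It follows that $\ip{TZ}{Z}=h\circ\pi$ locally on $O$, for an analytic function $h$. Put $C=T-h\,\Id$. We may assume that we are over $N_0$ and that $C$ has constant rank. The fibres are arcs in the cones $\ip{CZ}{Z}=0$.

Suppose that $C$ is degenerate. The arcs then lie in planes $n^\perp$, for an analytic unit field $n$. Since $\D$ is tangent to $O$, we have $\ip{\nabla_Xn}{Z}=0$ whenever $Z$ lies on the arc and $X\perp Z$. This extends to all $Z\perp n$. Taking $X=n$ and $X=n\times Z$ shows that $n$ is umbilic, a contradiction.

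So $C$ is non-degenerate. Define $G(Z)$ by $\ip{G(Z)}{X}=\ip{(\nabla_XC)Z}{Z}$. The tangency of $\D$ says that the cubic map $Z\times G(Z)$ vanishes on an arc of an irreducible conic. It is therefore the product of $\ip{CZ}{Z}$ and a linear map with values orthogonal to $Z$, which must be of the form $Z\times\theta$. Thus $G(Z)-\ip{CZ}{Z}\theta$ is a linear function times $Z$. That is,
\[
\nabla_XC=\theta(X)C+X\odot\lambda_0 ,
\]
where $\theta$ is now viewed as a $1$-form. (Compare the light cone compatibility of \cite{MS}.)

Differentiating again, we find that $[R(X,Y),C]$ equals $d\theta(X,Y)C$ plus terms of the form $X\odot(\cdot)$ and $Y\odot(\cdot)$. Evaluate this as a quadratic form on an eigenvector $E$ of $C$, with $X,Y\perp E$. We get $d\theta(X,Y)\ip{CE}{E}=0$. As there are three orthogonal eigenvectors, $d\theta=0$. So a multiple $L$ of $C$ by a positive function solves \eqref{e:sin}. It is not scalar, and we extend it to $\tilde N$.

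We claim that every solution $L'$ on $\tilde N$ is $\alpha L+\beta\,\Id$ for some constants $\alpha,\beta$. The function $\ip{L'Z}{Z}$ is constant along $\D$, hence along $\cE$. So $\ip{L'Z}{TZ\times Z}=0$ for all $Z$. Expanding in an eigenbasis of $T$, we see that $L'\in\mathrm{span}(\Id,T)$ wherever $T$ is not scalar. Hence $L'=\alpha L+\beta\,\Id$ on an open set, for some functions $\alpha,\beta$. Then
\[
d\alpha(X)\ip{LZ}{Z}+d\beta(X)=0\quad\text{for all unit } Z\perp X .
\]
The form $L$ is a multiple of the metric on $X^\perp$ for only finitely many directions $X$. So $d\alpha=d\beta=0$, and the claim follows by analyticity. In particular, $\pi_1(N)$ acts on $L$ by affine substitutions.

Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $L$. They are globally ordered, as in \cite{Matveev}. Indeed, along a geodesic the restriction of the form $L$ to the normal plane is parallel, by \eqref{e:sin}, and its two eigenvalues interlace those of $L$. Therefore $\lambda_1(y)\le\lambda_2(y')\le\lambda_3(y)$ for all $y,y'\in\tilde N$. The range of $\lambda_2$ is thus a bounded interval, and it is invariant under the affine action.

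If this interval is not a point, then a subgroup of index at most $2$ fixes $L$. After adding a multiple of $\Id$, we can apply Matveev's theorem to the corresponding cover. Then $N$ is exceptional, a contradiction.

If the interval is a point, we may assume that $\lambda_2=0$. Work over an open set where $L$ has constant rank and $T\in\mathrm{span}(\Id,L)$. For a unit section $E$ of $\ker L$ we have
\[
0=\ip{(\nabla_XL)E}{E}=2\ip XE\ip\lambda E ,
\]
so $\lambda\perp E$. For $X\perp E$ it follows that $L\nabla_XE=-(\nabla_XL)E=0$. Thus $\D$ is tangent to the unit sphere bundle of $\ker L$, on which $\cE=0$. By the Frobenius theorem this bundle lies in $\cZ$. It has dimension at least $3$, which is again a contradiction.
\end{proof}

\section{Case of the Open Projected Orbit}\label{s:open}

The set $p^{-1}(\Omega)$ is connected, and its complement $p^{-1}(\cZ)$ has codimension $3$. So item (iii) of Theorem \ref{main} follows from the next statement, whose proof occupies this section.

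\begin{proposition}\label{p:lift}
Every rolling orbit in $p^{-1}(\Omega)$ is open.
\end{proposition}

Let $\cC$ be the union of the non-open orbits in $p^{-1}(\Omega)$. It is closed in $p^{-1}(\Omega)$. Assume, for a contradiction, that it contains an orbit $O$. By Lemma \ref{l:proj} and Proposition \ref{p:D}, the map $p:O\to\Omega$ is a \emph{surjective} submersion. Fix a small ball $U\subset N_0$ disjoint from $\pi(\cZ)$. Every unit vector over $U$, and in particular every eigenvector of $T$, is then attained on $O$.

\begin{lemma}\label{l:spin}
Let $W\subset\Omega$ be a hypersurface. Then $\Theta$ cannot be tangent to $O$ along a non-empty open subset of $O\cap p^{-1}(W)$.
\end{lemma}

\begin{proof}
Suppose that it is. After shrinking the open set, choose a nowhere zero section of $\D\cap TW$, and let $X$ be its lift to $\D_R$. Both $\Theta$ and $X$ are tangent to $O\cap p^{-1}(W)$. Hence so are $[\Theta,X]$ and $[\Theta,[\Theta,X]]$. These two brackets lie in $\ker p_*$, and their projections to $M$ are $\pi_{M*}X$ turned through one and two right angles. Together with $\Theta$ they span $\ker p_*$. As $p|_O$ is a submersion, $O$ is open, a contradiction.
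\end{proof}

\begin{remark}\label{r:space}
Suppose that $K$ is constant near some point of $\pi_M(O)$. Let $M_0$ be the simply connected space form with that curvature. Iterated brackets are local, so by (O1) and (O2) the rolling of $M_0$ against $N$ also has a non-open orbit over $\Omega$. We may then replace $M$ by $M_0$.

The group $G$ of orientation preserving isometries of $M_0$ preserves $\D_R$ and acts simply transitively on the fibres of $p$. So $O\to\Omega$ is a principal bundle under the stabilizer $H$ of $O$, which is a Lie subgroup of dimension at most $2$. We recall that if a proper connected Lie subgroup of $G$ contains a non-trivial rotation about a point $x$, then it is the group of all rotations about $x$.
\end{remark}

\subsection{Subcase of Three Distinct Eigenvalues}
Let $t_2$ be the middle eigenvalue of $T$ on $U$, and $E$ a unit eigenvector field for it. We can write
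\[
T-t_2\,\Id=c\;n_+\odot n_- ,
\]
with $c>0$ and with independent unit fields $n_\pm\perp E$. Let $W_\pm=\{Z\perp n_\pm\}$. On $W_\pm$ we have
\begin{equation}\label{e:sepx}
TZ-t_2Z=c\ip{n_\mp}{Z}\,n_\pm .
\end{equation}
In each sphere, $\pm E$ are saddle points of $\cE$, and the great circles $W_\pm$ consist of these points and their separatrices.

\begin{lemma}\label{l:saddle}
We have $K=t_2$ on $\cC\cap p^{-1}(W_+\cup W_-)$.
\end{lemma}

\begin{proof}
The $\Xi$-trajectory of such a point accumulates at points of $\cC$ with the same $x$ and $y$ and with $Z=\pm E$. So it suffices to treat a point $q$ of a non-open orbit $O$ with $Z=E$, the sign of $E$ being arbitrary. Label $W_+$ so that it is the stable circle at $E$. Put $O_+=O\cap p^{-1}(W_+)$ and $O_E=O\cap\{Z=E\}$.

Suppose that $K\neq t_2$ at $q$. On $O_E$ we have $\Xi=(t_2-K)\Theta$. So a neighbourhood of $q$ in $O_E$ is a union of $\Theta$-circles. Near the circle through $q$, choose coordinates $(\sigma,\vartheta,r)$ on $O_+$ such that $r=\ip{n_-}{Z}$ and such that $\sigma$ labels these circles on $O_E=\{r=0\}$. Along $\Xi$, the coordinate $r$ decays exponentially and $\dot\sigma=O(|r|)$. Hence the forward trajectory of any $q'\in O_+$ close to $q$ stays in a compact part of this chart.

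Consider the class $[\Theta]$ of $\Theta$ in the normal bundle
\[
TQ/TO\cong\ker p_*/(\ker p_*\cap TO).
\]
It is invariant under the flow of $\Xi$, and it vanishes on $\{r=0\}$. So its norm decays exponentially along the trajectory of $q'$.

On the other hand, $\Xi=V(TZ)-K\Theta$, and the two terms commute. The flow of $V(TZ)$ maps the fibres of $p$ to one another isometrically, for the natural metric of the frame bundle of $M$. The differential of the flow of $K\Theta$ on such a fibre has norm at most $1+|t|\,|dK|$. The norm of an invariant section of the normal bundle can therefore decay at most like $1/t$. It follows that $[\Theta]=0$ at $q'$. This contradicts Lemma \ref{l:spin}.
\end{proof}

By Lemma \ref{l:saddle} and \eqref{e:sepx}, we have $\Xi=c\ip{n_\mp}{Z}V(n_\pm)$ on $\cC\cap p^{-1}(W_\pm)$. By continuity, $V(n_\pm)$ is tangent to each non-open orbit along all of $p^{-1}(W_\pm)$. It is trivially tangent to the open orbits. By (O3), its flow on $p^{-1}(W_\pm)$ preserves the orbits.

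Let $q=(x,y;A)\in O_E$. Apply to $A$ the half-turn about $n_+$, and then the half-turn about $n_-$. The composition is a non-trivial rotation about $E$. We obtain a path in $O$, lying over a loop in $S_yN$, from $q$ to
\[
q'=(x,y;A\rho),\qquad \rho\in SO(T_xM),\quad\rho\neq\Id .
\]
We also have
\begin{equation}\label{e:split}
T_qO=T_qO_E\oplus\R V(n_+)\oplus\R V(n_-).
\end{equation}
The differential of $K-t_2$ vanishes on the three summands. Evaluating it on $\D_R$ gives $\grad K=A^*\grad t_2$. The same holds at $q'$, so $\grad K$ is fixed by $\rho$ and vanishes at $x$.

By \eqref{e:split}, $\pi_M$ is a submersion on $O_E$. Hence $K$ is locally constant on the open set $\pi_M(O_E)$. By Remark \ref{r:space}, we may assume that $M$ is a space form, and all of the above applies to the new orbit.

The loop in $S_yN$ is contractible in $\Omega$, so $q$ and $q'$ lie in the same component of a fibre of $O\to\Omega$. The identity component of $H$ therefore contains a non-trivial rotation about $x$. This holds for every $x$ in the open set $\pi_M(O_E)$, which is impossible for a proper connected subgroup of $G$. The first subcase is excluded.

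\subsection{Subcase of a Double Eigenvalue}
We use the notation \eqref{e:double}, and begin by noting that $\xi$ is not a Killing field on any open set. Otherwise $\nabla_\xi\xi=0$ and $\xi a=0$, so $a$ is constant by \eqref{e:bianchi}. By \cite{Nomizu}, $\xi$ extends to a Killing field on $\tilde N$. By analyticity it has unit length and satisfies $T=a\,\Id+(\tr T-3a)\,\xi\otimes\xi$. So it descends to $N$ or to a double cover. The closure of its flow is a torus of isometries, which contains a circle acting without fixed points. That cover is then a Seifert manifold, contrary to our assumption.

Put $\zeta=\ip Z\xi$ and $O_0=O\cap\{\zeta=0\}$, over $U$. Then $O_0$ is a hypersurface of $O$, and $\pi_N:O_0\to U$ is a surjective submersion. By \eqref{e:Xi},
\[
\Xi=(a-K)\Theta+\varphi\zeta\,V(\xi).
\]
Lemma \ref{l:spin} gives $K=a$ on $O_0$. So there is a smooth function $k$ on the part of $O$ over $U$ such that
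\begin{equation}\label{e:k}
a-K=k\varphi\zeta,\qquad \Xi=\varphi\zeta\,Y,\qquad Y=V(\xi)+k\Theta .
\end{equation}
The field $Y$ is tangent to $O$ and preserves $x$, $y$ and $\zeta$. If a $Y$-invariant function vanishes on an open part of $O_0$, then its quotient by $\zeta$ is smooth and $Y$-invariant near that part. In particular $Yk=0$.

On $O_0$ put $X=\xi\times Z$, so that $X,\xi$ is a basis of $A(T_xM)$. Along a trajectory of $Y$ with parameter $\vartheta$, the vectors $Z$ and $X$ turn about $\xi$ with unit speed. Meanwhile $A^*X$ and $A^*\xi$ turn in $T_xM$ with speed $-k$. The identities below are thus identities between finite sums of exponentials in $\vartheta$, and we may compare their frequencies. Note that $\ip{SX}{Z}$ has only the frequencies $0$ and $2$, and that it vanishes identically if and only if $S$ is scalar.

\begin{lemma}\label{l:fF}
There is no non-empty open subset of $O_0$ on which $k=0$, $\nabla_\xi\xi=0$ and $f(x)=F(y)$, where $f$ and $F$ are local smooth functions on $M$ and $N$, and $df\neq0$.
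\end{lemma}

\begin{proof}
Suppose that there is one; we shrink it freely. Write $F-f=\mu\zeta$, with $Y\mu=0$. Differentiating along the rolling direction $X$ gives, on $O_0$,
\begin{equation}\label{e:first}
dF(X)-df(A^*X)=\mu\ip{SX}{Z}.
\end{equation}
Here $A^*X$ does not depend on $\vartheta$. Comparing frequencies, we find that $dF$ vanishes on $\xi^\perp$ and that $\mu\ip{SX}{Z}$ does not depend on $\vartheta$.

Suppose first that $\mu=0$ on an open subset of $O_0$. There $A\grad f=(\xi F)\xi$, so $\xi F\neq0$. As $\xi$ is normal to the level sets of $F$, the operator $S$ is symmetric. Write $F-f=\mu_1\zeta^2$, with $Y\mu_1=0$. Differentiating twice while rolling along the geodesic with direction $X$, we get
\[
(\xi F)\ip{SX}{X}-\Hess f(A^*X,A^*X)=2\mu_1\ip{SX}{Z}^2 .
\]
The second term is constant, and the right side has only the frequencies $0$ and $4$. So $\ip{SX}{X}$ has no term of frequency $2$. Then $S$ is scalar and $\xi$ is umbilic, a contradiction.

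We may therefore assume that $\mu\neq0$. Since $\ip{SX}{Z}$ does not depend on $\vartheta$, we have $Sw=sw+\tau\,\xi\times w$ for some functions $s$ and $\tau$. As $\xi$ is not umbilic, we may assume that $\tau\neq0$. Then $\xi^\perp$ is a contact distribution, so $F$ is constant, say $F=0$.

Replace $f$ by the signed distance to the curve $\{f=0\}$, and redefine $\mu$ accordingly. The rolling direction $\xi$ is tangent to $O_0$, so $A^*X=\pm\grad f$. For a suitable sign of $f$, equation \eqref{e:first} gives $\mu\tau=1$ on $O_0$. Hence
\[
-f=\zeta/\tau+\mu_1\zeta^2,\qquad Y\mu_1=0 .
\]
Roll from a point of $O_0$ along the geodesic $y(t)$ with direction $X$. Then
\[
\dot\zeta=-s\ip{\dot y}{\xi}\zeta+\tau\ip{\xi}{\dot y\times Z}.
\]
At $t=0$ we have $\ip{\dot y}{\xi}=\zeta=0$, and $\ip{\xi}{\dot y\times Z}$ takes its minimum value $-1$. So $\dot\zeta(0)=-\tau$ and $\ddot\zeta(0)=-d\tau(X)$. Since $\ddot f(0)=0$, we obtain
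\[
0=d\tau(X)/\tau+2\mu_1\tau^2 .
\]
The term of frequency $1$ shows that $d\tau$ vanishes on $\xi^\perp$, so $\tau$ is constant. The skew part of \eqref{e:riccati} reads $\xi\tau+2s\tau=0$, so $s=0$. Thus $\xi$ is a Killing field, a contradiction.
\end{proof}

Let $b$ be the component of $\grad a$ orthogonal to $\xi$. By \eqref{e:bianchi}, $b=-\varphi\nabla_\xi\xi$. Put $e=A\grad K$. Differentiating the first identity of \eqref{e:k} along the rolling directions $\xi$ and $X$, we get on $O_0$
\begin{equation}\label{e:e}
\ip e\xi=\xi a+k\ip bZ,\qquad \ip eX=\ip bX-k\varphi\ip{SX}{Z}.
\end{equation}

\begin{lemma}\label{l:dK}
We have $\grad K=0$ on $\pi_M(O_0)$.
\end{lemma}

\begin{proof}
Suppose that $e\neq0$ on an open subset of $O_0$. The left sides in \eqref{e:e} are the components of a non-zero vector turning with speed $k$. The first equation forces $k\in\{0,1,-1\}$, so we may assume that $k$ is constant.

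If $k=0$, the second equation gives $b=0$, hence $\nabla_\xi\xi=0$. This contradicts Lemma \ref{l:fF} with $f=K$ and $F=a$.

If $k=\pm1$, the two equations give $\xi a=0$, $b\ne0$ and $S=s\,\Id$. The rolling direction $X$ is then tangent to $O_0$. Differentiating $\ip e\xi=k\ip bZ$ along it yields
\[
\Hess K(A^*X,A^*\xi)+s\ip bX=k\ip{\nabla_Xb}{Z}.
\]
Only the middle term has odd frequency, so $s=0$. Then $\xi$ is foliating, a contradiction.
\end{proof}

Since $K=a$ on $O_0$, Lemma \ref{l:dK} shows that $a$ is constant on $U$. Hence $\nabla_\xi\xi=0$. As $\xi$ is not umbilic, we may shrink $U$ so that $S$ is nowhere scalar. Then \eqref{e:e} gives $k=0$ on $O_0$. The rolling direction $\xi$ is tangent to $O_0$, so $\pi_M|_{O_0}$ has rank $1$ or $2$ at each point.

If the rank is $1$ everywhere, then $O_0$ is locally mapped into a curve $\{f=0\}$. This contradicts Lemma \ref{l:fF} with $F=0$.

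If the rank is $2$ somewhere, then $K$ is constant near a point of $\pi_M(O_0)$, by Lemma \ref{l:dK}. By Remark \ref{r:space}, we may assume that $M$ is a space form, with $K=a$ and $k=0$. At a point $(x_0,y;A)$ of $O$ with $Z=\xi$ we have $\Xi=\varphi\Theta$. So the identity component of $H$ is the group of rotations about $x_0$.

The function $f=\mathrm{dist}(\cdot,x_0)$ is therefore locally constant on the fibres of $p|_O$. It is also $Y$-invariant, so on $O_0$ it is locally a function of $y$ alone. Since $\pi_M|_{O_0}$ has positive rank, there are points of $O_0$ at which $f$ is smooth and $df\neq0$. This contradicts Lemma \ref{l:fF}.

Both subcases are excluded. This proves Proposition \ref{p:lift} and completes the proof of Theorem \ref{main}. \qed

\section{Converse to the Main Theorem}\label{s:conv}

\begin{proposition}
\begin{itemize}
\item[(a)] Each of the oriented manifolds $\Sigma\times S^1$ and $\#_k(S^2\times S^1)$ carries an analytic metric of non-constant curvature with infinitely many closed totally geodesic surfaces.
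\item[(b)] Every exceptional manifold has a finite cover carrying an analytic metric of non-constant curvature for which the conclusion of item (ii) or of item (iii) of Theorem \ref{main} fails.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On $\Sigma\times S^1$, take a product metric with $\Sigma$ not flat. For the connected sum, let $F$ be a polynomial on $\R^2$, with regular value $0$, such that $\{F\ge0\}$ is a disc with $k$ holes. The hypersurface
\[
\{(w,z)\in\R^2\times\mathbb C:\ |z|^2=F(w)\}
\]
is diffeomorphic to $\#_k(S^2\times S^1)$. For $k=0$, choose $F$ so that it is an ellipsoid which is not round. Each reflection of $\mathbb C$ in a line through $0$ is an isometry, and its fixed set is a closed totally geodesic surface.

(b) Passing to finite covers and using (a), we are left with two families: torus bundles whose monodromy is hyperbolic with positive eigenvalues, and principal circle bundles with non-zero Euler number over oriented surfaces.

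The former carry the metric $dt^2+e^{2t}dx_1^2+e^{-2t}dx_2^2$. The surfaces $x_1=\mathrm{const}$ are totally geodesic and not closed.

The latter carry locally homogeneous connection metrics whose unit vertical field satisfies $\nabla_X\xi=\tau\,\xi\times X$, with a constant $\tau\neq0$. The length of the fibres can be chosen so that the curvature is not constant. We use the relation between such metrics and rolling against a sphere known from \cite{CGKM}. Let $M\subset\R^3$ be the sphere of radius $1/|\tau|$ centred at the origin, with its complex structure $J$. Put $e=JA^*\xi$ and $\zeta=\ip\xi Z$. Along a rolling curve,
\[
\nabla_te=-\tau\zeta\,\dot x,\qquad\dot\zeta=\tau\ip{e}{\dot x}.
\]
Hence $e+\tau\zeta x\in\R^3$ is a first integral. It is analytic and not constant, so no rolling orbit is open.
\end{proof}

\begin{remark}
Analyticity of $N$ cannot be weakened to smoothness. Every closed $3$-manifold has a smooth metric containing a Riemannian product $S^2\times[0,1]$, and then there are infinitely many closed totally geodesic surfaces. Constant curvature must also be excluded in items (ii) and (iii), since in that case $\cZ=SN$.
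\end{remark}

\end{document}
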